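\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\Sample}{\mathrm{Sample}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{THE WORST-CASE ORACLE COMPLEXITY OF PERFECT SAMPLING FOR NEARLY CRITICAL IRREDUCIBLE HAWKES PROCESSES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The perfect sampler of Chen and Wang for multivariate Hawkes processes obtains its birth times from an oracle. For a fixed light-tailed kernel, it makes at least order $\varepsilon^{-3}$ oracle draws when the spectral radius is $1-\varepsilon$, although the output has only order $\varepsilon^{-1}$ events. We show that the best exponent attainable uniformly over kernels is $2$, for branching matrices $(1-\varepsilon)H$ with $H$ fixed and irreducible, and for fixed background rates and window. We construct a perfect sampler that makes at most $\varepsilon^{-2-o(1)}$ draws in expectation for every kernel, with no tail condition and no tilting. Conversely, every oracle sampler needs order $\varepsilon^{-2}$ draws on some compactly supported kernel, which depends on $\varepsilon$. This holds even if the sampler may err by $1/10$ in total variation and may use tilted draws and exact cumulant generating functions at a bounded number of parameters chosen in advance.
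\end{abstract}

\section{Introduction}
Hawkes processes fitted to data are often close to instability, with slowly decaying kernels. Financial order flow is a well-known example \cite{HBB,JR}. If the branching matrix has spectral radius $1-\varepsilon$, a typical event belongs to a cluster of order $\varepsilon^{-2}$ events, most of which may lie outside the simulation window. This paper asks how much of that unobserved history a sampler has to pay for.

Perfect sampling of Hawkes processes was introduced by M{\o}ller and Rasmussen \cite{MR}, building on Brix and Kendall \cite{BK}. Chen \cite{Chen} obtained finite expected complexity by exponential tilting. Chen and Wang \cite{CW} extended this method to several dimensions, assuming an oracle for tilted birth times. Their complexity is at least of order $\varepsilon^{-3}$ for every choice of tilting parameters (Remark \ref{rem:cw}). More recently, Petrillo \cite[Section S6]{Pet} sampled the clusters that meet a window by distinguishing one observed event, which requires no bound on cluster duration. Growing a full cluster around each such candidate still takes order $\varepsilon^{-3}$ draws, the second moment of the cluster size.

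We determine the optimal exponent in the oracle setting. Let the branching matrix be $(1-\varepsilon)H$ with $H$ irreducible, and let $a$ be the expected number of immigrants in the window $[0,T]$. The constants $c,C$ below depend only on $H$.
\begin{itemize}
\item Theorem \ref{thm:upper} gives a perfect sampler that, for arbitrary birth-time densities, uses at most $(1+a)\varepsilon^{-2}\exp\{C(\log\log(8/\varepsilon))^2\}$ untilted draws in expectation.
\item Theorem \ref{thm:lower} shows that, for $a\ge1$ and small $\varepsilon$, at least $ca\varepsilon^{-2}$ draws are needed in the worst case over densities supported in $[0,T/\varepsilon]$. It allows total variation error $1/10$ and up to $c/\varepsilon$ tilting parameters fixed in advance.
\end{itemize}
Thus neither exactness nor the absence of tilting changes the worst-case exponent. We know of no earlier subcubic bound that is uniform over kernels, and of no earlier lower bound for general oracle samplers that exceeds the output size.

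Several ingredients are classical. Keeping a proposal only when it is the first representative of its object is the principle behind \cite{KLM} and \cite{DEO}, and it is applied to Hawkes clusters in \cite{Pet}. We order representatives by random ranks, as in \cite{Cohen}. We also use spine decompositions \cite{LPP} and the splitting of a branching process into a skeleton and conditioned side trees \cite{AN}. Brunet et al.\ \cite{BLMM} generate only the relevant part of a branching random walk, using hitting probabilities computed from a known step law; those probabilities are unavailable here. The new step is to test all proposals together against shared random walk paths, on $O(\log\log(1/\varepsilon))$ scales, while keeping the tests exactly independent. The lower bound reduces sampling to Wald's sequential testing problem \cite{Wald}.

Section \ref{sec:model} describes the model and the oracle. Section \ref{sec:upper} constructs and analyzes the sampler. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:conc} concludes.

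\section{Model and Assumptions}\label{sec:model}
\subsection{Stationary Hawkes Process}
We use the cluster representation \cite{HO}, with parameters $(\lambda_0,\bar h,f)$ as in \cite{CW}. Immigrants in direction $i\in\{1,\dots,d\}$ form a Poisson process on $\mathbb R$ with rate $\lambda_{0,i}>0$. An event in direction $i$ has a Poisson$(\bar h_{ij})$ number of children in direction $j$. Each child follows its parent after a \emph{birth time} with density $f_{ij}$ on $(0,\infty)$. All these variables are independent. The task is to generate the times and directions of the events in $[0,T]$.

\begin{assumption}\label{asp}
$\bar h=(1-\varepsilon)H$, where $0<\varepsilon\le1/2$ and $H$ is a nonnegative irreducible matrix with spectral radius $1$.
\end{assumption}

Put $n=1/\varepsilon$ and $a=T\sum_i\lambda_{0,i}$. In all algorithms and proofs we rescale time so that $T=1$. Constants, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $H$. Let $\ell$ and $r$ be positive left and right Perron vectors of $H$, with $\sum_i\ell_i=1$. Since $Hr=r$, the row sums of $H^k$ are $\asymp1$ uniformly in $k$. Hence a cluster has mean size $\asymp n$, and the window contains $\asymp an$ events on average.

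\subsection{Oracle Samplers}
\begin{definition}
An \emph{oracle sampler} is a randomized algorithm that knows $\lambda_0$, $\bar h$ and $T$. Without seeing $f$, it fixes a finite set $\Theta\subset\mathbb R$ containing $0$. It is then told the values $\psi_{f_{ij}}(\eta)=\log\int e^{\eta t}f_{ij}(t)\,dt$ for $\eta\in\Theta$, which must be finite. A \emph{draw} is an independent sample from the density proportional to $e^{\eta t}f_{ij}(t)$, where $i$, $j$ and $\eta\in\Theta$ may be chosen adaptively. The \emph{complexity} is the expected number of draws.
\end{definition}

\begin{remark}\label{rem:cw}
For a fixed tilting vector, the algorithm of \cite{CW} is an oracle sampler with $\Theta=\{0,\eta_1,\dots,\eta_d\}$. By \cite[Theorem 1]{CW} and its proof, it generates on average at least $\lambda_{0,i}/\eta_i$ clusters in direction $i$. Their branching matrix dominates $\bar h$, so each takes $\gtrsim n$ draws on average.

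By \cite[Proposition 1]{CW}, an admissible tilt $\eta>0$ gives a nonnegative solution of $\psi_i=\sum_j\bar h_{ij}(e^{\psi_{f_{ij}}(\eta)+\psi_j}-1)$. Set $y=\sum_i\ell_i\psi_i$ and $\mu_f=\sum_{i,j}\ell_iH_{ij}\int tf_{ij}(t)\,dt$. Jensen's inequality gives $y\ge(1-\varepsilon)(\eta\mu_f+y+y^2/2)$, which forces $\eta\le2\varepsilon^2/\mu_f$. The complexity is therefore $\gtrsim\mu_f\varepsilon^{-3}\sum_i\lambda_{0,i}$.
\end{remark}

\section{Perfect Sampling with Nearly Quadratic Complexity}\label{sec:upper}
The main task is to generate the \emph{entry events}, that is, the events in $[0,1]$ whose parents arrived before time $0$. The rest of the window can be simulated forward from the entry events and the immigrants in $[0,1]$.

\subsection{Probes, Branches and Skeletons}
Give each event in direction $i$ an additional Poisson$(\bar h_{ij})$ number of childless \emph{probes} in direction $j$. Probes are not counted as events. Each probe has a birth time $b$ with density $f_{ij}$ and an independent uniform \emph{rank} in $(0,1)$. It is a \emph{hit} if its parent's time $t$ satisfies $t<0\le t+b\le1$. For given $b$, these values of $t$ form an interval of length $b\wedge1$. Given the events before $0$, the hits and the entry events are Poisson processes with the same intensity. It therefore suffices to sample the hits.

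Give each event an independent uniform \emph{mark} in $(0,1)$ as well. A \emph{branch} of an event is either one of its probes, or one of its children together with that child's birth time and everything descending from it. The branches of an event in direction $i$ form a Poisson process with a finite intensity $\beta_i$. Once a branch is attached at a given time, its \emph{rank} is the smallest rank of its hits, or $\infty$ if it has none.

To treat immigrants in the same way, add a direction $0$ with no probes, with $\bar h_{0j}=\lambda_{0,j}/a$, and with zero birth times. The clusters are then branches attached at times $t$ with intensity $a\,dt\otimes\beta_0$.

For a parameter $m\in[1,n]$, set $R=\lceil\log_2\log_2n\rceil+1$ and
\[
n_l=m^{1-2^{-l}},\quad p_l=n_l^{-2}\quad(0\le l<R),\qquad n_R=n,\quad p_R=0.
\]
The scales $n_l$ are nondecreasing, and
\begin{equation}\label{eq:scales}
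n_0=1,\qquad n_l^2/n_{l-1}=m\quad(1\le l<R),\qquad m/2\le n_{R-1}\le m.
\end{equation}
Let $\cB_l$ be the set of branches in which every event has a mark above $p_l$. Let $\beta_{l,i}$ be the restriction of $\beta_i$ to $\cB_l$. Thus $\cB_0$ consists of the probes, and $\cB_R$ contains every branch.

For $l\ge1$, the \emph{skeleton} $S$ of a branch in $\cB_l$ is the tree of those of its events that have a descendant with mark at most $p_{l-1}$. Here an event counts as its own descendant, and the skeleton carries its directions and birth times. It is empty exactly when the branch lies in $\cB_{l-1}$. Splitting the Poisson process of branches at each event into $\cB_{l-1}$ and its complement gives the following property.
\begin{quote}
(P) Given a nonempty skeleton, the $\cB_{l-1}$-branches of its events are independent Poisson processes, with intensity $\beta_{l-1,j}$ at an event in direction $j$. They contain all the probes of the branch.
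\end{quote}

A \emph{route} of length $k\ge0$ is a sequence of directions $\gamma=(i_0,\dots,i_k)$. Let $g_l(\gamma)$ be the $\beta_{l,i_0}$-integral of the number of skeleton events whose path from the attachment point has directions $\gamma$. Let $N(I)$ count the skeleton events whose time, measured from the attachment point, lies in $I$. Finally, put
\[
\kappa=\frac1n+\sum_{i,j:\,H_{ij}>0}\int(b\wedge1)f_{ij}(b)\,db,\qquad D=\frac n\kappa .
\]
Then $\kappa\lesssim1$ and $D\le n^2$. The sampler does not know $\kappa$.

\begin{proposition}\label{prop:skel}
The following bounds hold uniformly in $f$, $m$, $l$ and $i\in\{0,\dots,d\}$, with $l\ge1$ whenever skeletons are involved.
\begin{enumerate}[(1)]
\item The $\beta_{l,i}$-integral of the number of probes is $\lesssim n_l$. The measure $g_l$ has total mass $\lesssim n_l/n_{l-1}$, and the integral of the route length under $g_l$ is $\lesssim n_l^2/n_{l-1}$.
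\item $\int|S|^k\,d\beta_{l,i}\lesssim n_l^{2k-1}/n_{l-1}^k$ for $k=2,4$.
\item There is a measure $G_{l,i}$ on $\mathbb R$, of total mass $\lesssim n_l$, such that for every unit interval $I$ and every $0<z\le c\,n_{l-1}/D$,
\begin{equation}\label{eq:mgf}
\int(e^{zN(I)}-1)\,d\beta_{l,i}\lesssim\frac z{n_{l-1}}\,G_{l,i}(I).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:skel}]
(1). Let $u_i(p)$ be the probability that a cluster rooted in direction $i\ge1$ contains a mark at most $p$. We first show that
\begin{equation}\label{eq:sqrt}
u_i(p)\asymp\sqrt p\qquad(\varepsilon^2\le p\le1).
\end{equation}
This is clear for $p\ge1/2$. For smaller $p$, take logarithms in $1-u_i=(1-p)e^{-(\bar hu)_i}$ and sum against $\ell$ to obtain
\[
\sum_i\ell_i\bigl(-\log(1-u_i)-u_i\bigr)+\varepsilon\sum_i\ell_iu_i=-\log(1-p)\asymp p.
\]
The $u_i$ are bounded away from $1$, so the first sum is $\asymp\max_iu_i^2$. As $\varepsilon\le\sqrt p$, it follows that $\max_iu_i\asymp\sqrt p$. Also $u_i\ge1-e^{-\bar h_{ij}u_j}\gtrsim u_j$ whenever $H_{ij}>0$. Irreducibility now gives \eqref{eq:sqrt}.

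A cluster conditioned to have all its marks above $p_l$ is again a Poisson branching process, with matrix $\bar h^{(l)}_{ij}=\bar h_{ij}(1-u_j(p_l))$. (If $p_l=1$, this matrix vanishes and the proposition is trivial.) By \eqref{eq:sqrt} for $l<R$, and by Assumption \ref{asp} for $l=R$, there is $c_0\in(0,1/2]$ with
\[
\bar h^{(l)}_{ij}\le(1-c_0/n_l)H_{ij}\qquad(i,j\ge1).
\]
Under $\beta_{l,i}$, the number of events at depth $k$ therefore has integral $\lesssim(1-c_0/n_l)^k$. Each event has $O(1)$ probes on average. An event in direction $j$ belongs to the skeleton with probability
\[
w_j=1-\frac{1-u_j(p_{l-1})}{1-u_j(p_l)}\le u_j(p_{l-1})\lesssim\frac1{n_{l-1}}.
\]
Summing over $k$, with and without a factor $k$, proves (1).

(2) and (3). Consider the Markov chain on directions with transition probabilities $H_{ij}r_j/r_i$ for $i\ge1$ and $\bar h_{0j}$ for $i=0$. Give each transition an independent birth time, and let $W_k$ be the sum of the first $k$ of them. Put $\delta=c_0/(2n_l)$ and
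\[
G_{l,i}(I)=\sum_{k\ge1}(1-\delta)^kP_i(W_k\in I).
\]
This measure has mass $\lesssim n_l$. The product of the entries of $\bar h^{(l)}$ along a route of length $k$ is at most $C(1-2\delta)^k$ times the probability of that route under the chain.

Let $I$ be any Borel set, and let $\Gamma\ge1$ satisfy $G_{l,j}(I-t)\le\Gamma$ for all $j$ and $t$. We claim that \eqref{eq:mgf} holds whenever
\begin{equation}\label{eq:zrange}
z\le c\,\frac{n_{l-1}}{n_l\Gamma}.
\end{equation}
Let $\Phi_i^{k}(t)$ be the left side of \eqref{eq:mgf} for the set $I-t$, counting only skeleton events of depth at most $k$. Then $\Phi^0=0$. The Laplace functional of a Poisson process gives
\[
\Phi_i^{k+1}(t)=\sum_j\bar h^{(l)}_{ij}\,E\bigl[\phi+(e^z-1)\mathbf 1\{t+b\in I\}(\phi+w_j)\bigr],
\qquad \phi=e^{\Phi_j^k(t+b)}-1,
\]
where $b$ is a birth time from $i$ to $j$. As long as $\Phi^k\le\delta$ everywhere, we have $\phi\le(1+\delta)\Phi_j^k(t+b)$ and $\phi+w_j\lesssim1/n_{l-1}$. Hence
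\[
\Phi_i^{k+1}(t)\le\sum_j\bar h^{(l)}_{ij}\,E\Bigl[(1+\delta)\Phi_j^k(t+b)+\frac{Cz}{n_{l-1}}\mathbf 1\{t+b\in I\}\Bigr].
\]
Iterate down to $\Phi^0$ and use $(1+\delta)(1-2\delta)\le1-\delta$. This gives $\Phi_i^{k+1}(t)\le C'zG_{l,i}(I-t)/n_{l-1}$, with $C'$ independent of $k$. For small $c$ in \eqref{eq:zrange}, this bound is at most $\delta$, so the induction continues. Monotone convergence proves the claim.

For (2), take $I=\mathbb R$, $\Gamma=Cn_l$ and $z\asymp n_{l-1}/n_l^2$. The right side of \eqref{eq:mgf} is then $\lesssim1/n_l$, and $|S|^k\le k!\,z^{-k}(e^{z|S|}-1)$.

For (3), it is enough to show that $\Gamma=C/\kappa$ works for unit intervals. Let $\kappa_0=\kappa-1/n$. By irreducibility, from any direction $i\ge1$ the increment $\Delta$ of $W$ over $d$ steps satisfies $E[\Delta\wedge1]\gtrsim\kappa_0$. Divide the steps after the first visit to $I$ into blocks of $d$. Since $W$ is nondecreasing, the sum of $\Delta\wedge1$ over the blocks that start in $I$ is at most $2$. The expected number of such blocks, and so of visits to $I$, is therefore $\lesssim1/\kappa_0$. Thus $G_{l,i}(I)\lesssim\min(n,1/\kappa_0)\le2/\kappa$.
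\end{proof}

\subsection{The Algorithm}
A \emph{source} is a pair $(\nu,\pi)$. The measure $\nu$ is either a multiple of Lebesgue measure or the counting measure of a finite list of labelled times. We write $\|\nu\|$ for the largest $\nu$-mass of a closed unit interval. The measure $\pi$ is a finite measure on routes, with total mass $|\pi|$. We write $\pi g_l$ for the measure obtained by appending to a $\pi$-route a $g_l$-route that starts at its last direction. Routes remember where such concatenations took place.

For $0<\theta\le1$, consider a Poisson process whose points consist of
\begin{itemize}
\item a time $t$ and a route $\gamma$, with intensity $\nu(dt)\pi(d\gamma)$;
\item independent birth times along $\gamma$;
\item a branch with intensity $\beta_{l,i}$, where $i$ is the last direction of $\gamma$, attached at $t$ plus the sum of those birth times.
\end{itemize}
Each point whose branch has rank at most $\theta$ produces a \emph{record}. The record lists $t$, $\gamma$, the birth times along $\gamma$, and the times, directions and ranks of all hits of rank at most $\theta$. Denote the Poisson process of records by $\Pi_l(\nu,\pi,\theta)$. The hits of the stationary process are those of $\Pi_R(a\,dt,\delta_{(0)},1)$, where $\delta_{(j)}$ is the unit mass on the route $(j)$.

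\begin{alg}[$\Sample_l(\nu,\pi,\theta)$]\label{alg:sample}
Every call uses fresh randomness.

\smallskip\noindent\emph{Case $l=0$.} Generate a Poisson process of triples $(\gamma,j,x)$ with intensity $\|\nu\|\,\pi(d\gamma)\,\bar h_{ij}\,dx$, where $0<x\le\theta$ and $\gamma$ ends in a direction $i\ge1$. For each triple, draw the birth times along $\gamma$ and the birth time of a probe in direction $j$ with rank $x$. Let $J$ be the interval of starting times $t$ for which this probe is a hit. With probability $\nu(J)/\|\nu\|$, choose $t$ from $\nu$ conditioned on $J$ and report the record.

\smallskip\noindent\emph{Case $l\ge1$.}
\begin{enumerate}[1.]
\item Report all records of $\Sample_{l-1}(\nu,\pi,\theta)$.
\item Call $\Sample_{l-1}(\nu,\pi g_l,\theta)$. Its records are the \emph{proposals}. For each proposal, complete the appended route to a skeleton $S$ with a distinguished event $v$. To do so, use the measure $\beta_{l,i}$ times counting measure on $v\in S$, conditioned on the route leading to $v$. Keep the birth times on the path to $v$, and draw the other birth times of $S$.
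\item Put $Q=\lceil2\log_2n\rceil$, $x_{-1}=0$, and $x_k=2^{k-Q}\theta$ for $0\le k\le Q$. For rounds $k=0,\dots,Q$:
\begin{enumerate}[(a)]
\item For each direction $j\ge1$, let $\nu'$ list the times of all skeleton events in direction $j$ of all surviving proposals. Call $\Sample_{l-1}(\nu',\delta_{(j)},x_k)$.
\item For each surviving proposal, of rank $x$ say, look at the records returned at its skeleton events. Ignore those of rank at most $x\wedge x_{k-1}$. Discard the proposal if any of the others has rank below $x$.
\end{enumerate}
\item Report each survivor, with the appended route removed. Its hits are its own, together with those of the records at its skeleton events that were not ignored in round $Q$.
\end{enumerate}
\end{alg}

The case $l=0$ is where work is shared: its cost depends on $\|\nu\|$ and not on the length of the list. The rounds keep $\|\nu'\|$ under control. A skeleton with many hits is proposed often, but most of those proposals are discarded while $x_k$ is small and the calls are cheap. To quantify this, associate with a call at level $l$ the two \emph{loads}
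\[
A=\theta\|\nu\|\,n_l\,|\pi|,\qquad B=\theta\|\nu\|\,n_l\int\mathrm{length}(\gamma)\,\pi(d\gamma).
\]

\begin{proposition}\label{prop:alg}
For every source and every $\theta\in(0,1]$, the following statements hold.
\begin{enumerate}[(1)]
\item The output of $\Sample_l(\nu,\pi,\theta)$ has the law of $\Pi_l(\nu,\pi,\theta)$.
\item For $l\ge1$, the skeletons in Step 2 have expected total size $\lesssim An_l^2/n_{l-1}$. If $\nu$ is a multiple of Lebesgue measure, the bound improves by a factor $\kappa$.
\item For $l\ge1$, each call in Step 3 has loads $B'=0$ and $E[A']\lesssim A+D\log n$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
(1). For $l=0$, the interval $J$ has length at most $1$, so $\nu(J)\le\|\nu\|$. The statement then follows by thinning and marking.

Assume the statement for $l-1$. Step 1 supplies the branches with empty skeleton, independently of the other steps. For the remaining branches, write $\omega$ for the data consisting of $t$, the $\pi$-route with its birth times, and a nonempty skeleton. Let $\sigma(d\omega)$ be the intensity of these data under the source and $\beta_{l,i}$, before any condition on hits.

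Given $\omega$, let $\mu_\omega$ be the intensity of the pairs formed by an event $v\in S$ and a $\cB_{l-1}$-branch at $v$ of rank at most $\theta$. By (P), the required output intensity is $\sigma(d\omega)$ times the law of a Poisson$(\mu_\omega)$ process restricted to nonempty configurations. By the induction hypothesis and the definition of $g_l$, the completed proposals form a Poisson process with intensity $\sigma(d\omega)\mu_\omega(d\xi)$.

For $0\le x\le\theta$, put $F(x)=\mu_\omega(\mathrm{rank}\le x)$. A branch with $h$ hits has rank at most $x$ with probability $1-(1-x)^h$. So $F$ is continuous and concave, with $F(0)=0$.

By the induction hypothesis, the records returned at different entries of a list $\nu'$ are independent. The proposals are therefore tested independently of one another. Round $k$ discards a proposal of rank $x$ exactly when it returns a record with rank in $(x\wedge x_{k-1},x\wedge x_k]$, up to null events. Hence
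\begin{equation}\label{eq:survive}
P(\text{the proposal survives rounds }0,\dots,k)=e^{-F(x\wedge x_k)}.
\end{equation}
In particular it survives all rounds with probability $e^{-F(x)}$. The records added to it in Step 4 then form a Poisson process with intensity $\mu_\omega$ restricted to ranks in $(x,\theta]$. By the Mecke formula \cite[Theorem 4.1]{LP}, this is the decomposition of a nonempty Poisson$(\mu_\omega)$ configuration according to its point of lowest rank. This proves (1).

(2). Let $\Psi\ge0$ be a function of the skeleton and its birth times. Bound $F(\theta)$ by the expected number of hits of rank at most $\theta$. By Proposition \ref{prop:skel}(1), the $\cB_{l-1}$-branches at one skeleton event contain on average $\lesssim\theta n_{l-1}$ probes of rank at most $\theta$. With all birth times fixed, the starting times $t$ that make a given probe a hit have $\nu$-mass at most $\|\nu\|$. Integrating over $t$ first gives
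\begin{equation}\label{eq:campbell}
E\sum_{\text{proposals}}\Psi\lesssim A\,\frac{n_{l-1}}{n_l}\,\max_i\int|S|\,\Psi\,d\beta_{l,i}.
\end{equation}
Now take $\Psi=|S|$ and apply Proposition \ref{prop:skel}(2). In the Lebesgue case, the $\nu$-mass above equals $\|\nu\|(b\wedge1)$, where $b$ is the birth time of the probe. Its mean is at most $\|\nu\|\kappa$.

(3). In round $k$, the route has length zero, so $B'=0$ and $A'=x_kn_{l-1}\|\nu'\|$. For $k=0$, bound $\|\nu'\|$ by the total size of the skeletons. As $x_0\le n^{-2}$, statement (2) gives $E[A']\lesssim A$.

Let $k\ge1$. By \eqref{eq:survive}, the data $\omega$ of the proposals entering round $k$ form a Poisson process. Its density with respect to $\sigma$ is
\begin{equation}\label{eq:density}
\int_0^\theta e^{-F(x\wedge x_{k-1})}\,dF(x)\le1+F(\theta)e^{-F(x_{k-1})}\le1+\frac\theta{x_{k-1}}\le\frac{4\theta}{x_k}.
\end{equation}
The middle inequality uses $F(\theta)\le\theta F(x_{k-1})/x_{k-1}$, which follows from concavity.

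Let $I$ range over the intervals $[q,q+1)$, $q\in\mathbb Z$. Let $X_I$ count the skeleton events of these proposals in $I$, so that $\|\nu'\|\le2\max_IX_I$. Choose $z\asymp n_{l-1}/D$ so that $z\le1$ and Proposition \ref{prop:skel}(3) applies to $4z$. Put $y_I=\log E[e^{zX_I}]$. Jensen's inequality and the bound $e^y-1\le ye^y$ give
\begin{equation}\label{eq:max}
zE\bigl[\max_IX_I\bigr]\le\log\Bigl(1+\sum_I(e^{y_I}-1)\Bigr)\le\sup_Iy_I+\log\Bigl(1+\sum_Iy_I\Bigr).
\end{equation}
By the Laplace functional, $y_I$ is the expected sum of $e^{zN(I-\tau)}-1$ over these proposals, where $\tau$ is the attachment time of the skeleton.

To bound $\sup_Iy_I$, note that $\int G_{l,i}(I-t-u)\,\nu(dt)\lesssim\|\nu\|n_l$ for every $u$. Together with \eqref{eq:mgf} and \eqref{eq:density}, this yields
\[
\sup_Iy_I\lesssim\frac\theta{x_k}\cdot\frac z{n_{l-1}}\cdot\|\nu\|\,n_l\,|\pi|=\frac{zA}{x_kn_{l-1}}.
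\]
For $\sum_Iy_I$ a crude bound suffices. Let $N^*=2\max_IN(I)$, which bounds the skeleton count in every unit interval. Then $\sum_I(e^{zN(I-\tau)}-1)\le|S|e^{zN^*}$ for every $\tau$. Moreover,
\[
|S|^2e^{zN^*}\le|S|^4+e^{2zN^*}\le|S|^4+1+\sum_I(e^{4zN(I)}-1).
\]
By Proposition \ref{prop:skel}, the right side has $\beta_{l,i}$-integral $\lesssim n^7$. So \eqref{eq:campbell} gives $\sum_Iy_I\lesssim An^7$. Substituting both bounds into \eqref{eq:max}, and using $D\le n^2$, we obtain
\[
E[A']\lesssim A+D\log(1+CAn^7)\le A+D\log(1+A/D)+D\log(1+Cn^9)\lesssim A+D\log n.\qedhere
\]
\end{proof}

It remains to choose $m$. When $\kappa$ is small, there are few proposals but their events crowd together. When $\kappa$ is large, there are many proposals but their events are spread out. The choice $m\asymp\kappa n$ balances the two costs, and a short pilot run finds it.

\begin{alg}[Stationary sample on the unit window]\label{alg:main}
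If $a>1$, superpose $\lceil a\rceil$ independent runs with background rates $\lambda_0/\lceil a\rceil$. If $a\le1$, proceed as follows.
\begin{enumerate}[1.]
\item Draw $\lceil n\rceil$ birth times from each $f_{ij}$ with $H_{ij}>0$. Let $Y$ be the sum of $b\wedge1$ over these draws, and set $m=\min(n,1+Y)$.
\item Call $\Sample_R(a\,dt,\delta_{(0)},1)$ and take all reported hits as the entry events.
\item Generate the immigrants in $[0,1]$. Generate the descendants of these immigrants and of the entry events, dropping every child born after time $1$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{asp}, for arbitrary birth-time densities $f$, the output of Algorithm \ref{alg:main} has exactly the law of the stationary Hawkes process on the window. The algorithm uses only untilted draws, and its complexity is at most
\[
(1+a)\,\varepsilon^{-2}\exp\bigl\{C(\log\log(8/\varepsilon))^2\bigr\},
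\]
where $C$ depends only on $H$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By superposition of Poisson cluster processes, we may assume $a\le1$. Proposition \ref{prop:alg}(1) gives exactness for every value of $m$, hence also for the random $m$ of Step 1. Steps 1 and 3 use $O(n)$ draws on average.

To bound the cost of Step 2, condition on $m$ and consider a call at level $l\ge1$ with loads $A,B$. By Proposition \ref{prop:skel}(1), its first two recursive calls have loads
\[
A'\lesssim A,\qquad B'\lesssim B+An_l.
\]
Its other $O(\log n)$ recursive calls satisfy Proposition \ref{prop:alg}(3). The number of its own draws is bounded by the total skeleton size in Proposition \ref{prop:alg}(2). A call at level $0$ makes $\lesssim A+B$ draws on average.

For $l<R$, we have $n_l\le m$ and $n_l^2/n_{l-1}=m$ by \eqref{eq:scales}. Induction on $l$ therefore shows that a call at level $l<R$, including all its recursive calls, makes on average at most
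\begin{equation}\label{eq:cost}
(C\log n)^{l+1}\bigl[B+(A+D\log n)\,m\bigr]
\end{equation}
draws. The bound is affine in $A$, so it can be averaged over the random loads $A'$ in the induction step.

The top call has $A=an\le n$ and $B=0$, and its source is a multiple of Lebesgue measure. By Proposition \ref{prop:alg}(2), \eqref{eq:scales} and \eqref{eq:cost}, its expected cost given $m$ is at most
\begin{equation}\label{eq:top}
\frac{C\kappa n^3}m+(C\log n)^{R+1}\bigl[n^2+(n+D\log n)\,m\bigr].
\end{equation}

Finally we average over $m$. We have $1+E[Y]\asymp\kappa n$ and $\operatorname{Var}Y\le E[Y]$. Thus $E[m]\lesssim\kappa n$. Chebyshev's inequality gives $P(Y<E[Y]/2)\le4/E[Y]$, and so
\[
E[1/m]\le1/n+E[1/(1+Y)]\lesssim1/(\kappa n).
\]
Since $D=n/\kappa$, the mean of \eqref{eq:top} is at most $n^2(C\log n)^{R+2}$. The theorem follows from $R=\lceil\log_2\log_2n\rceil+1$.
\end{proof}

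\begin{remark}
Theorem \ref{thm:upper} counts draws, but the other operations are explicit and no full cluster is built. The numbers $u_j(p_l)$ solve a $d$-dimensional fixed-point equation that does not involve $f$, and
\[
g_l(i_0,\dots,i_k)=\bar h^{(l)}_{i_0i_1}\cdots\bar h^{(l)}_{i_{k-1}i_k}\,w_{i_k}\qquad(k\ge1).
\]
In Step 2 of Algorithm \ref{alg:sample}, each ancestor of $v$ in $S$, in direction $j$ say, receives Poisson$(\bar h^{(l)}_{jj'}w_{j'})$ further skeleton children in direction $j'$. Every other skeleton event, including $v$, receives such children conditioned on having at least one of them or a mark at most $p_{l-1}$. The case $l=0$ needs only a sorted copy of the list $\nu$.
\end{remark}

\section{A Quadratic Lower Bound}\label{sec:lower}
We now construct two kernels that take order $an^2$ draws to tell apart, although a single stationary window distinguishes them. The construction starts from a lattice model.

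Let all birth times be uniform on $\{1,\dots,L\}$. \emph{Cut} each parent--child edge independently with probability $s$, and call the resulting components \emph{families}. Let $Z$ be the number of families with an event in $[0,1]$. Let $K\asymp an$ be the expected number of events in $[0,1]$, which does not depend on $s$.

\begin{proposition}\label{prop:lattice}
There are constants $\alpha\in(0,1/2)$ and $C_1$ such that, for all sufficiently large $n$ and with $L=\lceil\alpha^2n\rceil$, the following statements hold.
\begin{enumerate}[(1)]
\item $E_0[Z]\le K/4$.
\item $E_{s_*}[Z]\ge3K/4$, where $s_*=C_1/L\le1/2$.
\item $\operatorname{Var}_sZ\lesssim K$ for every $s\in[0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:lattice}]
For a cluster rooted at time $0$ in direction $i$, let $N_i(x)$ be the number of events at the integer $x$. Let $Z_i(x)\le N_i(x)$ be the number of families present there. Almost every translate of $\mathbb Z$ meets $[0,1]$ exactly once, so Campbell's formulas give
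\[
K=\sum_{i,x}\lambda_{0,i}E[N_i(x)],\qquad
E_s[Z]=\sum_{i,x}\lambda_{0,i}E_s[Z_i(x)],\qquad
\operatorname{Var}_sZ=\sum_{i,x}\lambda_{0,i}E_s[Z_i(x)^2].
\]

(1). For $s=0$, the sum $\sum_xZ_i(x)$ is the number of occupied sites. Let $\chi$ be the last generation of the cluster. Put $q_k(i)=P_i(\chi\ge k)$ and $y_k=\sum_i\ell_iq_k(i)$. From $q_{k+1}(i)=1-e^{-(\bar hq_k)_i}$ and Jensen's inequality, we get
\[
y_{k+1}\le(1-\varepsilon)y_k-cy_k^2.
\]
Hence $y_j\lesssim1/j$ and $\sum_{k\ge j}y_k\lesssim n/j$ for $j\ge1$. It follows that $E_i[\chi\mathbf 1\{\chi\ge j\}]\lesssim1+n/j$.

The number of occupied sites is at most the number of events in generations $0,\dots,j$, plus $L\chi\mathbf 1\{\chi\ge j\}$. Take $j=\lceil\alpha n\rceil$. When $\alpha^2n\ge1$, the mean number of occupied sites is
\[
\lesssim j+L(1+n/j)\lesssim\alpha n,
\]
with constants independent of $\alpha$. As the mean cluster size is $\asymp n$, a small fixed $\alpha$ gives (1).

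(2) and (3). Let $\varphi_{s,i}(x)$ be the expected number of proper descendants of an event in direction $i$ that lie in its family and occur $x$ units later. Summing over generations gives $\sum_x\varphi_{s,i}(x)\lesssim\min(n,1/s)$.

A random walk with steps uniform on $\{1,\dots,L\}$ makes on average at most $4$ visits to $\{x-L,\dots,x-1\}$. Indeed, each step is at least $L/2$ with probability at least $1/2$, and two such steps leave the set. From each visit, the walk moves to $x$ with probability $1/L$. Every generation has mean size $\lesssim1$, so $\varphi_{s,i}(x)\lesssim1/L$.

Two distinct events in the same family and at the same site lie in different branches of their last common ancestor. If that ancestor has direction $i$, the expected number of such ordered pairs is $\sum_x\varphi_{s,i}(x)^2$. Let $V_s$ be the expected number of such ordered pairs in a cluster, summed over root directions with weights $\lambda_{0,i}$. Then
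\[
V_s\lesssim K\min(n,1/s)/L.
\]
Now $E_s[Z]\ge K-V_s$, which gives (2) for large $C_1$. Also $\operatorname{Var}_sZ\le\sum_{i,x}\lambda_{0,i}E[N_i(x)^2]=K+V_0$, which gives (3) because $L\asymp n$.
\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumption \ref{asp}, there are $c,\varepsilon_0>0$, depending only on $H$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $a\ge1$, and consider an oracle sampler with $|\Theta|\le c/\varepsilon$. Suppose that, for all birth-time densities supported in $[0,T/\varepsilon]$, it terminates almost surely and its output is within total variation distance $1/10$ of the stationary process on $[0,T]$. Then its complexity is at least $ca\varepsilon^{-2}$ for some such densities, which can be taken equal for all pairs $i,j$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first find two nearby values of $s$ that $Z$ separates. Let $M=\lfloor c_1\sqrt K\rfloor$ for a small constant $c_1$, so that $M\ge1$ for small $\varepsilon$. Put $s_k=s_*(k/M)^2$ for $0\le k\le M$. By Proposition \ref{prop:lattice}, some consecutive pair $s=s_k$, $s'=s_{k+1}$ satisfies
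\[
E_{s'}[Z]-E_s[Z]\ge\frac K{2M}\ge\frac{\sqrt K}{2c_1}.
\]
Both variances are $\lesssim K$. For small $c_1$, Chebyshev's inequality shows that comparing $Z$ with the midpoint of the two means distinguishes $s$ from $s'$, with both error probabilities at most $1/20$. On the other hand, the relative entropy between the two Bernoulli laws satisfies
\begin{equation}\label{eq:kl}
\mathrm{kl}(s,s')\le\frac{(s'-s)^2}{s'(1-s')}\le\frac{8s_*}{M^2}\lesssim\frac1{an^2}.
\end{equation}

Next we encode the cuts in a density, in a way that leaves $\psi_f$ unchanged on $\Theta$. Take $c\le\alpha^2$, so that $|\Theta|\le L$. Let $U$ be uniform on $\{1,\dots,L\}$, and let $V$ be an independent uniform variable on $[0,1]$. For small $\zeta>0$, consider the linear equations
\[
\sum_{j=1}^L\rho_je^{\eta j}=E[e^{\eta U}]\,\frac{E[e^{\eta\zeta^3V}]}{E[e^{\eta\zeta V}]}\qquad(\eta\in\Theta).
\]
Their matrix is of Vandermonde type and has full row rank. They therefore have solutions $\rho$ that tend to the uniform vector as $\zeta\to0$. For small $\zeta$ these solutions are positive, and the equation for $\eta=0$ makes them probability vectors.

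Let $U_\zeta$ have law $\rho$ and be independent of $V$. Let $f^0$ be the density of $U+\zeta^3V$, and let $f^1$ be the density of $U_\zeta+\zeta V$. Use
\[
f^s=(1-s)f^0+sf^1
\]
for all pairs of directions. Its support lies in $[1,L+1]\subset[0,n]$. The moment generating functions of $f^0$ and $f^1$ agree on $\Theta$, which has two consequences. The values of $\psi$ given to the sampler do not depend on $s$. Also, each permitted tilt of $f^s$ is the mixture of the corresponding tilts of $f^0$ and $f^1$, with the same weights $1-s$ and $s$. Any draw can therefore be simulated from one toss of a Bernoulli$(s)$ coin.

We now recover $Z$ from the event times. Call an edge cut if its birth time comes from $f^1$. Let $Z_\zeta$ be the number of groups into which the events in $[0,1]$ are separated by gaps longer than $\zeta^2$. Couple this process with the lattice model by using the same immigrants, trees, cuts and variables $V$ for all $\zeta$, with $P(U_\zeta\ne U)\to0$ on each edge.

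The duration of a cluster is at most $L+1$ times its size, and its size has finite mean. So one almost surely finite collection of clusters contains all those that can reach $[0,1]$ for any $\zeta\le1$. With probability tending to $1$, we have $U_\zeta=U$ on all their edges, and the same events fall in $[0,1]$ in both models. In that case, two events in the window are separated as follows.
\begin{itemize}
\item In the same family, their distance is $O(\zeta^3)$.
\item In different families of one cluster, their distance is $\zeta|V'|+O(\zeta^3)$. Here $V'$ is a nonempty signed sum of independent uniform variables, so it is almost surely nonzero.
\item In different clusters, their distance has an almost surely positive limit.
\end{itemize}
Hence $P(Z_\zeta\ne Z)\to0$ under both $s$ and $s'$. Fix $\zeta$ so that both probabilities are at most $1/20$.

Given a coin with unknown parameter in $\{s,s'\}$, run the sampler and use one toss per draw. Apply the threshold test to the value of $Z_\zeta$ computed from its output. Both error probabilities are at most $1/20+1/20+1/10=1/5$.

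Wald's inequality \cite{Wald} states that an almost surely terminating sequential test with both errors at most $1/5$ satisfies
\[
E_s[\text{number of tosses}]\cdot\mathrm{kl}(s,s')\ge\mathrm{kl}(1/5,4/5).
\]
It follows from the chain rule and data processing for relative entropy, so it also covers randomized tests and $s=0$. By \eqref{eq:kl}, the sampler makes $\gtrsim an^2$ draws on average for the density $f^s$.
\end{proof}

\begin{remark}
The hard densities lie close to a lattice and depend on $\varepsilon$ and $\Theta$. Theorem \ref{thm:lower} is a worst-case statement about oracle access. It does not exclude faster algorithms for a fixed kernel, or algorithms that are given a formula for $f$.
\end{remark}

\section{Conclusion}\label{sec:conc}
For a fixed irreducible $H$ and $a\ge1$, the optimal worst-case oracle complexity of sampling a stationary Hawkes window is $a\varepsilon^{-2+o(1)}$, with or without a bounded set of prescribed tilts. The cubic complexity of the tilting algorithm can thus be reduced by almost a full power of $1/\varepsilon$, without its tail and tilting assumptions. No oracle sampler can reduce the exponent further uniformly over kernels, even if it accepts a total variation error of $1/10$.

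Our results are theoretical. We have not implemented the sampler, and its subpolynomial factor may outweigh the gain at moderate $\varepsilon$. It remains open whether that factor can be removed, and how the complexity behaves when $H$ is reducible or the dimension grows.

\end{document}
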